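# How many query sizes does submodular maximization need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Tennenholtz studied the maximization of a monotone submodular function over sets of $k$ out of $n$ items when every value query must have size $k$. This restriction lowers the best approximation ratio from $1-\frac1e$ to $\frac12$. We ask how much is recovered by an algorithm that may use $r$ query sizes of its own choice.

Let $L=1+\ln\frac nk$. We prove that the ratio stays below $1-\frac1e$ by $\Omega(\min\{1/r,\ L^2/r^3\})$, even if the sizes are chosen adaptively and at random, with no limit on the number of rounds. This holds when $k$ and $n/k$ exceed fixed polynomials in $r$, for algorithms that make at most $e^{ck/r^4}$ queries, where $c>0$ is a constant. We also give a randomized algorithm with polynomially many queries that loses only $O(\min\{1/r,\ \sqrt L/r^{3/2}\})$.

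Hence for small constant $\epsilon$, reaching $1-\frac1e-\epsilon$ with polynomially many queries takes $\Theta(1/\epsilon)$ sizes. Moreover, a loss of order $1/r$ can be forced only when $n/k$ is exponential in $r$.

## 1 Introduction

This paper treats the number of different query sizes as a resource. Section 1.1 defines the model, Section 1.2 motivates it, and Section 1.3 states our bounds.

### 1.1 Max $k$-submodular with few query sizes

Let $U$ be a set of $n$ items. A function $f:2^U\to\mathbb R_{\ge0}$ is *monotone submodular* if for every item $v$, the marginal value $f(S\cup\{v\})-f(S)$ is nonnegative and does not increase as $S$ grows. In *max $k$-submodular* one seeks a set of $k$ items of largest value, and this value is denoted by opt. The function is available only through *value queries*, which return $f(S)$ for a given $S$. The *size* of the query is $|S|$. An algorithm has *ratio* $\rho$ if on every instance its output has expected value at least $\rho\cdot\mathrm{opt}$.

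An algorithm *uses $r$ sizes* if in every execution its queries have at most $r$ distinct sizes. Each new size may depend on the algorithm's coins and on all earlier replies, and old sizes may be reused freely.

The two ends of this scale are familiar. Feige and Tennenholtz [4] allow only the size $k$, for which the best ratio is essentially $\frac12$. The greedy algorithm uses $k$ sizes and has ratio $1-(1-\frac1k)^k>1-\frac1e$ [10].

### 1.2 An example

The motivating scenario of [4] is a firm that experiments with menus of $k$ items and finds menus of other lengths expensive to test. Suppose that this expense is a setup cost. For instance, each menu length requires its own page layout, and experiments with an existing layout are cheap. The firm can then afford a few layouts, and it can decide on the next one after studying the results so far. How many does it need in order to do nearly as well as the greedy algorithm?

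The freedom to choose is what makes a lower bound difficult. When the permitted sizes are announced in advance, a hard function only needs to conceal the optimum at those sizes. Here the function is fixed first, and the algorithm can search for a size at which it leaks information.

### 1.3 Results

Throughout, $L=1+\ln\frac nk$. Our main result is the following lower bound.

**Theorem 1** *There are constants $c,C>0$ for which the following holds. Let $r\ge1$, $k\ge Cr^4$ and $n\ge Cr^8k$. Every randomized algorithm for max $k$-submodular on $n$ items that uses $r$ sizes and makes at most $e^{ck/r^4}$ queries has ratio at most*
$$1-\frac1e-\frac cr\min\Big\{1,\frac Lr\Big\}^{2}.$$
*This remains true if sizes of $k$ or more are not counted among the $r$ sizes.*

The bound weakens when $L$ is much smaller than $r$. The next theorem shows that this is unavoidable.

**Theorem 2** *There is a constant $C'$ such that for all $r$ and $k\le n$, some randomized algorithm for max $k$-submodular uses $r$ sizes, makes polynomially many queries, and has ratio at least*
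$$1-\Big(1-\frac1k\Big)^k-\frac{C'}r\min\Big\{1,\frac Lr\Big\}^{1/2}.$$
*The algorithm draws all its sizes before its first query.*

Consider polynomially many queries in the range $k=\omega(r^4\log n)$ and $n\ge Cr^8k$. There the two theorems show that the optimal loss relative to $1-\frac1e$ is $\Theta(1/r)$ if and only if $L=\Omega(r)$. They also have the following consequences.

**Corollary 3** *Consider randomized algorithms that make polynomially many queries.*

1. *For sufficiently small constant $\epsilon>0$, the number of sizes needed for ratio $1-\frac1e-\epsilon$ on all instances is $\Theta(1/\epsilon)$.*
2. *For $n=k^3$ and large $k$, ratio $1-\frac1e$ requires more than $k^{1/5}$ sizes, and $O(k^{2/3}\log^{1/3}k)$ sizes suffice.*

### 1.4 Related work

The closest work is [4]. Pedramfar and Aggarwal [11] determine the optimal ratios when queries are confined to the bases of a matroid, or to its independent sets. For monotone submodular functions these are $\frac12$ and $1-\frac1e$. In both papers the permitted queries are specified before the hard function is chosen.

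(In the May 2015 version of [4], the function in the proof of its Theorem 3 is not submodular as written. In its notation, with one good item present, the marginal value of a bad item rises from $\rho-\rho/k$ to $\rho$. The barrier at $\frac12$ is also proved in [11]. Our proofs use neither result.)

Another well studied resource is the number of rounds of queries [1]. Li, Liu and Vondrák [7] show that $r$ rounds entail a loss of $\Omega(\min\{1/r,\ \log^2n/r^3\})$, for $r$ up to a small power of $n$. Theorem 1 has the same form, but the two restrictions are incomparable. One round may contain queries of all sizes, and one size may be used for many rounds.

From [7] we borrow the idea of placing small penalties in the exponent of $1-e^{-t}$ and truncating the result. Their penalties conceal a chain of layers that is exposed round by round. Ours conceal independent classes, each of which is visible only in its own narrow range of sizes. The way we hide the optimum follows Nemhauser and Wolsey [9] and Mirrokni, Schapira and Vondrák [8].

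The $O(1/r)$ part of Theorem 2 is what one expects from optimizing a solution in about $r$ pieces. Compare the ratio $1-(1+1/\ell)^{-\ell}$ of the $\ell$-part local search of Buchbinder and Feldman [3]. The contribution of Theorem 2 is the improvement for $L\ll r$. It uses exponential weights [5], the treatment of sleeping experts from [6], and a selection rule in the spirit of Blackwell's approachability theorem [2].

## 2 Proofs

### 2.1 Hardness results

We divide the sizes between $0$ and $k$ into $2r$ windows and associate a random class of items with each window. A set that holds its proportional share of a class pays a small penalty once its size passes that window. To avoid the penalty one has to identify the class, and this requires queries inside the window. An algorithm with $r$ sizes therefore pays at least $r$ penalties.

The parameters are
$$p=\min\Big\{\frac12,\frac L{8r}\Big\},\qquad \Delta=\frac1{4r},\qquad \eta=\frac{p^2\Delta^2}{1000},$$
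$$\kappa=r\eta=\frac{p^2}{16000\,r},\qquad \delta=\frac\kappa{10},\qquad T=1+\ln\frac1\delta .$$
We measure sizes in units of $k$. For $1\le i\le 2r$ let $a_i=(2i-1)\Delta$. *Window $i$* is the open interval $(a_i-\Delta,a_i+\Delta)$. The windows are disjoint and lie in $(0,1)$.

#### 2.1.1 The penalty functions

Let $\sigma$ equal $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\sigma'(x)=\frac{1+\cos\pi x}2$ in between. It is twice continuously differentiable, with $0\le\sigma'\le1$ and $|\sigma''|\le2$. Define
$$\rho_i(t)=\sqrt{(t-a_i)^2+\Delta^2},\qquad h_i(t,w)=\sigma\left(\frac{4(w-a_i)-(t-a_i)}{\rho_i(t)}\right).$$
Here $t$ will be the size of a set, and $w$ will be the size that one would infer from its intersection with class $i$.

The denominator widens the transition from $0$ to $1$ as $t$ moves away from the window. This matters because a single set may lie in the transition of every $h_i$ at once, and submodularity must hold there too.

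**Lemma 4** *The functions $h_i$ have the following properties.*

1. *Suppose $|w-t|\le\Delta/4$. Then $h_i(t,w)=0$ if $t\le a_i-\Delta$, and $h_i(t,w)=1$ if $t\ge a_i+\Delta$.*
2. *$\partial h_i/\partial t\le0$ everywhere.*
3. *In absolute value, the first partial derivatives of $h_i$ are at most $4/\rho_i(t)$, and the second ones are at most $36/\rho_i(t)^2$.*
4. *$\sum_i\rho_i(t)^{-2}\le3/\Delta^2$ for every $t$.*

**Proof.** Write $y=t-a_i$ and $\rho=\rho_i(t)$. The argument of $\sigma$ is $\xi=(3y+4(w-t))/\rho$. If $|w-t|\le\Delta/4$ and $y\ge\Delta$, its numerator is at least $3y-\Delta\ge y+\Delta\ge\rho$, so $\xi\ge1$. The case $y\le-\Delta$ is symmetric. This proves part 1.

For parts 2 and 3 we may assume $|\xi|\le1$, since elsewhere all derivatives vanish. Using $|y|\le\rho$,
$$\xi_w=\frac4\rho,\qquad \xi_t=-\frac1\rho-\frac{\xi y}{\rho^2}\in\Big[-\frac2\rho,\,0\Big].$$
This gives part 2 and the bound on first derivatives. Next,
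$$\xi_{ww}=0,\qquad \xi_{wt}=-\frac{4y}{\rho^3},\qquad \xi_{tt}=\frac y{\rho^3}-\frac{\xi_t\,y}{\rho^2}-\frac{\xi}{\rho^2}\Big(1-\frac{2y^2}{\rho^2}\Big).$$
Each of these is at most $4/\rho^2$ in absolute value. By the chain rule, the second derivatives of $h_i$ are bounded by $2(4/\rho)^2+4/\rho^2=36/\rho^2$.

For part 4, list the points $a_i$ on one side of $t$ by distance from $t$, starting with index $j=0$. The $j$th is at distance at least $2j\Delta$. So the sum is at most
$$\frac2{\Delta^2}\sum_{j\ge0}\frac1{1+4j^2}\le\frac2{\Delta^2}\Big(1+\frac{\pi^2}{24}\Big)\le\frac3{\Delta^2}.\qquad ■$$

#### 2.1.2 The hard instance

Each item is independently *good* with probability $2k/n$, and *bad* otherwise. Each bad item joins each of the classes $D_1,\dots,D_{2r}$ independently with probability $p$. Good items belong to no class.

For a set $S$ let $w_i(S)=|S\cap D_i|/(pk)$. For a set $B$ of bad items and a real number $s\ge0$, define
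$$G(B,s)=\exp\Big(-t+\eta\sum_{i=1}^{2r}h_i\big(t,w_i(B)\big)\Big),\qquad\text{where } t=\frac{|B|}k+s,$$
$$R(B,s)=\begin{cases}G(B,s)&\text{if }s\le\delta,\\ \max\{0,\,1+\delta-s\}\cdot G(B,\delta)&\text{if }s\ge\delta.\end{cases}$$
If $S$ consists of the bad items $B$ and of $sk$ good items, its value is
$$f(S)=\min\{1-\delta,\ 1-R(B,s)\}.$$

**Lemma 5** *For every outcome of the random choices, $f$ is monotone submodular and $f(\emptyset)=0$. Every set of $k$ good items has value $1-\delta$, and so does every set of at least $Tk$ items.*

**Proof.** Extend $G$ to real variables, one variable $x_v$ for each bad item in addition to $s$, by putting $t=s+\sum_vx_v$ and $w_i=\frac1p\sum_{v\in D_i}x_v$. Write $G=e^{-t+H}$ with $H=\eta\sum_ih_i$.

Differentiation in any one variable acts on $h_i$ as $\partial_t$ or as $\partial_t+\frac1p\partial_w$. By Lemma 4, for any two variables $x,x'$, possibly equal,
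$$|H_x|\le2r\eta\cdot\frac2p\cdot\frac4\Delta\le\frac1{500},\qquad |H_{xx'}|\le\eta\cdot\frac4{p^2}\cdot36\cdot\frac3{\Delta^2}=0.432 .$$
Therefore
$$G_x=-G(1-H_x)<0,\qquad G_{xx'}=G\big((1-H_x)(1-H_{x'})+H_{xx'}\big)>0.\tag{1}$$
The variable $s$ enters only through $t$, so part 2 of Lemma 4 also gives
$$-G_s\ge G.\tag{2}$$

For fixed $s$, the function $R(\cdot,s)$ is a nonnegative multiple of $G(\cdot,\min\{s,\delta\})$. By (1), $1-R$ is monotone submodular in the bad items.

For fixed $B$, the function $R(B,\cdot)$ is continuous. It decreases at rate $-G_s(B,s)$ for $s<\delta$, at rate $G(B,\delta)$ for $\delta<s<1+\delta$, and at rate $0$ afterwards. By (1), this rate is nonnegative and nonincreasing in $B$. By (1) and (2), it is nonincreasing in $s$. So the marginal value of a good item under $1-R$ is nonnegative, and adding an item of either kind does not increase it.

Thus the submodular inequality holds for every pair of items, and $1-R$ is monotone submodular. Taking the minimum with a constant preserves this. By part 1 of Lemma 4, $h_i(0,0)=0$, so $f(\emptyset)=0$.

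A set of $k$ good items has $R=\delta\,G(\emptyset,\delta)\le\delta$. Finally, $H\le2r\eta\le1$ and $\max\{0,1+\delta-s\}\le e^{\delta-s}$. Hence every set $S$ has $R\le e^{1-|S|/k}$, which is at most $\delta$ when $|S|\ge Tk$. ■

#### 2.1.3 What the queries reveal

Fix the coins of the algorithm. We may assume that it respects its limits on queries and sizes for every sequence of replies, by stopping it with an arbitrary output before it exceeds them. We treat the output as one more query.

Consider the following *reference oracle*. It maintains a set $J$ of opened windows, initially empty. On a query $S$ with $t=|S|/k$, it first adds to $J$ the window that contains $t$, if there is one. It then replies
$$\min\Big\{1-\delta,\ 1-\exp\Big(-t+\eta\sum_{i\in J}h_i\big(t,w_i(S)\big)+\eta\,\big|\{i\notin J:a_i<t\}\big|\Big)\Big\}.\tag{3}$$
This reply depends on the instance only through the classes $D_i$ with $i\in J$. Sizes of $k$ or more open no window, and $|J|\le r$ at all times.

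Call the query *typical* if either $t\ge T$, or both of the following hold:

- $S$ has at most $\delta k$ good items.
- $|w_i(S)-t|\le\Delta/4$ for all $i\notin J$.

By Lemma 5 and part 1 of Lemma 4, the reply (3) to a typical query equals $f(S)$.

**Lemma 6** *For suitable constants $c$ and $C$ in Theorem 1, with probability at least $1-\delta$ all queries in the run against the reference oracle are typical.*

**Proof.** Since $p\ge\frac1{8r}$, we have $\delta=\Omega(r^{-3})$ and $T=O(\ln 2r)$.

The reference run is a decision tree that reads entire classes $D_i$, one at a time. Condition on the run up to a given query $S$, including the opening of its window. This amounts exactly to conditioning on the sets $D_i$ for $i\in J$. The set $S$ is now fixed, and the items remain independent. We may assume $t<T$.

An item in an opened class is bad. Any other item is good with probability at most
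$$\frac{2k}n(1-p)^{-r}\le\frac{2k}n\,e^{2pr}\le\frac{2k}n\,e^{L/4}\le2\sqrt{\frac kn}\le\frac\delta{2T}.$$
The last inequality holds for large $C$, because $T/\delta=O(r^4)$ and $n\ge Cr^8k$. So the expected number of good items in $S$ is at most $\delta k/2$. By the Chernoff bound, their number exceeds $\delta k$ with probability at most $e^{-\delta k/6}$.

Let $i\notin J$. Given that an item is bad, it lies in $D_i$ with probability $p$. Hence $|E[w_i(S)]-t|\le\delta/2\le\Delta/8$. The variance of $|S\cap D_i|$ is at most $pTk$. By Bernstein's inequality, $|S\cap D_i|$ deviates from its mean by more than $p\Delta k/8$ with probability at most $2\exp(-p\Delta^2k/(192T))$.

Altogether, for some constant $c_1>0$, the query is atypical with probability at most
$$(4r+1)\exp\Big(-c_1\frac k{r^4}\cdot\frac r{\ln2r}\Big).$$
There are at most $2e^{ck/r^4}$ queries, including the output. Take $c\le c_1/2$. Since $r/\ln2r\ge1$ and $k/r^4\ge C$, the union bound gives a failure probability of at most $10r\exp(-\frac{c_1C}2\cdot\frac r{\ln 2r})$. For large $C$ this is at most $\delta$ for all $r\ge1$. ■

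**Proof of Theorem 1.** If all queries in the reference run are typical, then by induction the run against $f$ coincides with it. The output has $t=1$, which exceeds every $a_i$, and at least $r$ windows are unopened. By (3), its value is at most
$$1-e^{-1+\kappa}\le1-\frac1e-\frac\kappa e .$$
By Lemma 6, the expected value of the output, over the instance and the coins, is at most $1-\frac1e-\frac\kappa e+\delta$.

There are fewer than $k$ good items with probability at most $e^{-k/4}$, which is at most $\delta$ for large $C$. By Lemma 5, $E[\mathrm{opt}]\ge(1-\delta)^2$. So an algorithm of ratio $\rho\le1$ has expected value at least $\rho-2\delta$, and
$$\rho\le1-\frac1e-\frac\kappa e+3\delta\le1-\frac1e-\frac\kappa{15}.$$
Since $\kappa=p^2/(16000r)$ and $p\ge\frac18\min\{1,L/r\}$, the theorem follows for small enough $c$. ■

### 2.2 An algorithm with random query sizes

The algorithm builds its solution in $m$ blocks. It selects each block using only the sizes at the two ends of the block. It then inspects one random size inside the block, to learn which items would have done better there, and favors those items in later blocks.

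Let $m=\lfloor(r-2)/4\rfloor$ and $\tau=2/m$. We may assume that $n>k$. We may assume that $r<k$, as otherwise the greedy algorithm proves Theorem 2. We may also assume that $m\ge400$, as otherwise the theorem is vacuous for large $C'$. In particular $\tau\le1/200$.

The algorithm is given a target value $z>0$, which we shall guess at the end. Define the residual and the scaled marginal values by
$$R(S)=\max\{0,\,1-f(S)/z\},\qquad g_S(v)=k\big(R(S)-R(S\cup\{v\})\big).$$
Since $1-R$ is monotone submodular, $g_S(v)$ is nonnegative and nonincreasing in $S$. For a distribution $q$ on $U$ and a function $b$ on $U$, write $\langle q,b\rangle=\sum_vq(v)b(v)$.

A set $S$ is *rich* if $\max_vg_S(v)\ge(1+7\tau)R(S)$, and *poor* otherwise. An item $v$ is *live* at a poor set $S$ if $g_S(v)\ge(1-140\tau)R(S)$, and *dead* at $S$ otherwise. A poor set has $R(S)>0$, so its live items lie outside it.

#### 2.2.1 Selecting one item

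Let $X\subseteq P\subseteq Y$ with $|Y|\le k$ and $|Y\setminus X|\le\tau k$, and let $q$ be a distribution on $U$. The rules below select an item $u\notin Y$ and define a *feedback vector* $b$. Only the feedback depends on $P$.

The *greedy item* is an item outside $Y$ that maximizes $g_Y$. For poor $Y$, put $\hat g(v)=\max\{g_Y(v)/R(Y),\ 1-140\tau\}$.

- **Rule A.** If $X$ or $Y$ is rich, select the greedy item, and let $b=0$.
- **Rule B.** If both are poor and $\langle q,\hat g\rangle<1-\tau$, select the greedy item, and let $b=3(\hat g-\langle q,\hat g\rangle)$.
- **Rule C.** Otherwise, let $W$ be the set of items that are live at both $X$ and $Y$, and let $q_W$ be $q$ conditioned on $W$. Draw $u$ from $q_W$. With $\mu=\langle q_W,g_P\rangle$, let $b=g_P-\mu$ on $W$ and $b=0$ elsewhere.

**Lemma 7** *The rules are well defined, $\langle q,b\rangle=0$, and $|b(v)|\le441\tau$ for all $v$. Under Rule C, $\mu\ge(1-3\tau)R(X)$.*

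**Proof.** If $X$ is poor, submodularity gives $R(X)-R(Y)\le\tau(1+7\tau)R(X)$. Hence
$$R(Y)\ge(1-2\tau)R(X)\ge R(X)/2.\tag{4}$$

Consider Rule C. An item that is dead at $Y$ has $\hat g=1-140\tau$. An item that is dead at $X$ has $g_Y/R(Y)<\frac{1-140\tau}{1-2\tau}<1-\tau$, by (4). So $\hat g<1-\tau$ outside $W$. As $\langle q,\hat g\rangle\ge1-\tau$, it follows that $q(W)>0$ and $\langle q_W,\hat g\rangle\ge1-\tau$. On $W$ we have $\hat g=g_Y/R(Y)$, and thus
$$\mu\ge\langle q_W,g_Y\rangle\ge(1-\tau)R(Y)\ge(1-3\tau)R(X).$$
On $W$, the values of $g_P$ lie between $(1-140\tau)R(Y)$ and $(1+7\tau)R(X)$. By (4), $|b|\le149\tau$.

Under Rule B, $\hat g$ lies in an interval of length $147\tau$, so $|b|\le441\tau$. Under every rule, $\langle q,b\rangle=0$ by definition. ■

For the next two lemmas assume that $z\le\mathrm{opt}$. Let $O$ be an optimal set, and let $o$ be the uniform distribution on $O$. Since $R(S\cup O)=0$, submodularity gives
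$$\langle o,g_S\rangle\ge R(S)\qquad\text{for every }S.\tag{5}$$
In particular, the greedy item has $g_Y(u)\ge R(Y)$.

For poor $S$, let $\alpha(S)$ be the fraction of $O$ that is dead at $S$. By (5), $1\le1+7\tau-147\tau\alpha(S)$, so $\alpha(S)\le1/21$. Define the potential
$$\Phi(S)=\begin{cases}\tau R(S)&\text{if $S$ is rich,}\\-20\,\tau\,\alpha(S)R(S)&\text{if $S$ is poor.}\end{cases}$$
In both cases $|\Phi(S)|\le\tau R(S)$.

The *shortfall* of the selection is $R(P)-g_P(u)$. It measures how far the gain from adding $u$ to $P$ falls below the gain that the usual greedy analysis guarantees.

**Lemma 8** *If $X$ is poor, the expected shortfall is at most $\langle o,b\rangle+\Phi(X)-\Phi(Y)$.*

**Proof.** Note that $R(P)\le R(X)$ and $g_Y\le g_P\le g_X$.

Under Rule A, the set $Y$ is rich. By (4), the shortfall is at most
$$R(X)-(1+7\tau)R(Y)\le2\tau R(X)-7\tau R(Y)\le-\tau R(X)-\tau R(Y)\le\Phi(X)-\Phi(Y).$$

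Under Rule B, the shortfall is at most $R(X)-R(Y)\le2\tau$. By (5), $\langle o,\hat g\rangle\ge1$, so $\langle o,b\rangle\ge3\tau$. Also $\Phi(X)-\Phi(Y)\ge-\tau$, since $\Phi(Y)\le0$. The claim follows.

Under Rule C, the expected shortfall is $R(P)-\mu$. By (5), it is at most
$$\langle o,g_P\rangle-\mu=\langle o,b\rangle+\frac1k\sum_{v\in O\setminus W}\big(g_P(v)-\mu\big).$$
We bound the terms using $\mu\ge(1-3\tau)R(X)$. If $v$ is dead at $X$, its term is at most $-137\tau R(X)\le-20\tau R(X)$. Every other $v\in O\setminus W$ is dead at $Y$, and its term is at most $10\tau R(X)\le20\tau R(Y)$. So the normalized sum is at most
$$-20\tau\alpha(X)R(X)+20\tau\alpha(Y)R(Y)=\Phi(X)-\Phi(Y).\qquad ■$$

#### 2.2.2 The sliding block algorithm

For the potential to telescope, the set $Y$ should be distributed almost like the solution at the end of the current block. We arrange this by generating a long sequence of items, each selected with respect to its immediate predecessors, and keeping a random stretch of it.

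Write $k=d_1+\dots+d_m$ with $d_1\le\dots\le d_m$ and $d_m-d_1\le1$. Then $1\le d_j\le\tau k$. Put
$$\gamma_j=\Big(1-\frac1k\Big)^{d_j},\qquad \omega_j=(1-\gamma_j)\prod_{i>j}\gamma_i .$$
Then $1-\gamma_j\le\tau$, $\ \omega_1\le\dots\le\omega_m\le\tau$, and $\sum_j\omega_j\le1$. Let $N=km$, $\ D=441\tau^2$ and $\beta=\sqrt{2L/m}\,/D$.

1. Independently for each $j$, draw $\theta_j\in\{1,\dots,d_j\}$ with
$$\Pr[\theta_j=\ell]=\frac{(1-1/k)^{d_j-\ell}}{k(1-\gamma_j)}.$$
Let $X_0=\emptyset$, and let $q_1$ be uniform on $U$.
2. For $j=1,\dots,m$, with $X=X_{j-1}$, $d=d_j$ and $q=q_j$:

   (a) Let $v_1,\dots,v_d$ be the first $d$ items outside $X$ in a fixed order. Write $Y_i=X\cup\{v_{i+1},\dots,v_{i+d}\}$. For $i=0,\dots,N+d-2$, select $v_{i+d+1}$ by Rules A–C with $Y=Y_i$.

   (b) Draw $a$ uniformly from $\{0,\dots,N-1\}$. Put $u_\ell=v_{a+d+\ell}$, and let $X_j=X\cup\{u_1,\dots,u_d\}=Y_{a+d}$.

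   (c) Let $b_j$ be the feedback vector for $P=X\cup\{u_1,\dots,u_{\theta_j-1}\}$ and $Y=Y_{a+\theta_j-1}$. Let $q_{j+1}(v)$ be proportional to $q_j(v)e^{\beta\omega_jb_j(v)}$.
3. Output $X_m$.

Each selected item lies outside the current $Y_i$, so every $Y_i$ has exactly $|X|+d$ items. In step (c), $Y$ is the set with respect to which $u_{\theta_j}$ was selected, and $X\subseteq P\subseteq Y$.

**Lemma 9** *Condition on the first $j-1$ iterations. In the notation of step (c), let $\lambda_j=E[R(P)-g_P(u_{\theta_j})]$. Then*
$$E[R(X_j)]=\gamma_jR(X_{j-1})+(1-\gamma_j)\lambda_j,\tag{6}$$
$$\lambda_j\le E\langle o,b_j\rangle+\Phi(X_{j-1})-E[\Phi(X_j)]+\tau^2.\tag{7}$$

**Proof.** Let $P_\ell=X\cup\{u_1,\dots,u_{\ell-1}\}$. By the definition of $g$,
$$R(P_{\ell+1})=\Big(1-\frac1k\Big)R(P_\ell)+\frac1k\big(R(P_\ell)-g_{P_\ell}(u_\ell)\big).$$
Unroll this recurrence and take expectations. The sequence $(v_i)$, the index $a$ and the position $\theta_j$ are independent, so the distribution of $\theta_j$ gives (6).

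Given the sequence and $\theta_j$, the indices $a+\theta_j-1$ and $a+d$ are uniform on two intervals of length $N$ that are shifted by at most $d$. So the distributions of $Y$ and $X_j$ are within total variation distance $d/N\le\tau^2/2$. Each of $R$ and $\Phi$ takes values in an interval of length at most $1$. Hence replacing $Y$ by $X_j$ changes the expectation of either one by at most $\tau^2/2$.

Suppose that $X$ is poor. Condition further on $a$, on $\theta_j$, and on the part of the sequence that precedes $u_{\theta_j}$. This determines $P$, $Y$ and $b_j$, while $u_{\theta_j}$ is still distributed as the rules prescribe. Lemma 8 and the previous paragraph give (7).

Suppose that $X$ is rich. Then $b_j=0$ and $\Phi(X_j)\le\tau R(X_j)\le\Phi(X)$, so (7) holds if $\lambda_j<0$. Assume then that $\lambda_j\ge0$. The greedy item satisfies $g_Y(u)\ge R(Y)+\Phi(Y)$, whether $Y$ is rich or poor. Therefore
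$$\lambda_j\le E[R(X)-R(Y)-\Phi(Y)]\le R(X)-E[R(X_j)]-E[\Phi(X_j)]+\tau^2.$$
By (6), $R(X)-E[R(X_j)]=(1-\gamma_j)(R(X)-\lambda_j)\le\tau R(X)=\Phi(X)$. This proves (7). ■

**Proof of Theorem 2.** First let $z\le\mathrm{opt}$. Iterating (6) gives $E[R(X_m)]\le(1-\frac1k)^k+\sum_j\omega_jE[\lambda_j]$. The weights $\omega_j$ are nondecreasing and at most $\tau$, and $|\Phi|\le\tau$. So summation by parts yields
$$\sum_j\omega_j\big(\Phi(X_{j-1})-\Phi(X_j)\big)\le2\tau^2 .$$
With $Z=\sum_j\omega_j\langle o,b_j\rangle$, inequality (7) now gives
$$E[R(X_m)]\le\Big(1-\frac1k\Big)^k+E[Z]+3\tau^2.\tag{8}$$

We bound $Z$ in every execution. By Lemma 7, $|\omega_jb_j|\le D$, so $Z\le mD$. Moreover, $\omega_jb_j$ has mean zero under $q_j$, so Hoeffding's lemma gives $\langle q_j,e^{\beta\omega_jb_j}\rangle\le e^{\beta^2D^2/2}$. By Jensen's inequality over $O$ and the update rule,
$$\frac kn\,e^{\beta Z}\le\frac1n\sum_{v\in U}\exp\Big(\beta\sum_j\omega_jb_j(v)\Big)=\prod_j\langle q_j,e^{\beta\omega_jb_j}\rangle\le e^{m\beta^2D^2/2}.$$
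Hence $Z\le L/\beta+m\beta D^2/2=D\sqrt{2mL}$. Since $D=O(m^{-2})$, $m=\Theta(r)$ and $L\ge1$, inequality (8) becomes
$$E[R(X_m)]\le\Big(1-\frac1k\Big)^k+O\Big(\frac1r\min\Big\{1,\frac Lr\Big\}^{1/2}\Big).$$
The output has value at least $z(1-R(X_m))$.

It remains to guess $z$. Let $M=\max_vf(\{v\})$, so that $M\le\mathrm{opt}\le kM$. If $M=0$, any output is optimal. Otherwise run the algorithm for every $z=M(1+m^{-2})^i\le kM$ with integer $i\ge0$, using the same $\theta_1,\dots,\theta_m$ in all runs, and return the best output. One of these targets lies between $\mathrm{opt}/(1+m^{-2})$ and opt. This lowers the ratio by at most $m^{-2}$.

Finally, let $k_j=d_1+\dots+d_j$. Every query in every run has one of the sizes $k_j$ or $k_j+1$ for $0\le j\le m$, or one of the sizes $k_{j-1}+\theta_j-1$ or $k_{j-1}+\theta_j$ for $1\le j\le m$. These are at most $4m+2\le r$ sizes, and all of them are known after step 1. There are $O(m^2\log k)$ runs, each with $O(mNn)$ queries. ■

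**Proof of Corollary 3.** In part 1, Theorem 2 shows that $O(1/\epsilon)$ sizes suffice. For the lower bound, fix $r$, take $n=k\lceil Cr^8e^r\rceil$, and let $k$ grow. Any polynomial in $n$ is eventually smaller than $e^{ck/r^4}$, so Theorem 1 gives $\epsilon\ge c/r$.

In part 2, the lower bound is Theorem 1 with $r=\lfloor k^{1/5}\rfloor$. For the upper bound, note that $(1-\frac1k)^k\le e^{-1-1/(2k)}\le\frac1e-\frac1{4ek}$. In Theorem 2, choose the least $r$ with $C'\sqrt L/r^{3/2}\le\frac1{4ek}$. ■

## 3 Discussion

No fixed number of additional query sizes restores the ratio $1-\frac1e$ that is lost under uniform size queries, however those sizes are chosen. The two proofs also explain the role of $L$. In the hard instance, each new size lets the algorithm discard a fraction $p$ of the candidates for the optimal set. The instance can withstand $r$ such steps only if $pr=O(L)$. The sliding block algorithm shows that a limit of this kind applies to every instance.

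### 3.1 Robustness of the lower bound

The proof of Theorem 1 uses the restriction on sizes only to bound the number of opened windows. It therefore also applies to sizes that form a few clusters.

Suppose that in every execution, the query sizes below $k$ can be covered by $r$ intervals of length $k/(4r)$, which may be chosen adaptively. Use the construction with $2r$ in place of $r$. Each interval meets at most two windows, so Theorem 1 holds with $2r$ in place of $r$ in its hypotheses and its conclusion. Such an algorithm may use about a quarter of all sizes below $k$.

### 3.2 Small values of $L$

Our bounds match up to a constant factor when $L=\Omega(r)$, but not when $L$ is much smaller. For $\epsilon<1/L$, and parameters in the range of Theorem 1, the number of sizes needed for ratio $1-\frac1e-\epsilon$ lies between $\Omega(L^{2/3}\epsilon^{-1/3})$ and $O(L^{1/3}\epsilon^{-2/3})$.

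**Question 10** *When $k$ and $n/k$ are large fixed powers of $1/\epsilon$, what is the correct exponent of $1/\epsilon$ in the number of sizes?*
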